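# Horizon-Free Iteration Complexity of Policy Optimization on Low-Dimensional Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-dimensional state spaces are known to reduce the number of samples that policy optimization needs. We ask whether they also reduce the number of iterations, whose known bounds grow linearly with the horizon $H=1/(1-\gamma)$. We consider transition kernels that are $(L_P,\alpha)$-Lipschitz in total variation on a compact $d$-dimensional manifold. With exact policy evaluation, we find an $\epsilon$-optimal policy in $O(n\log^2(nH/\epsilon))$ iterations, where $n=O(|\mathcal A|(1+L_P)^{d/\alpha})$ depends on neither $H$ nor $\epsilon$. No mixing, density, rank or concentrability condition is needed. A second algorithm is polylogarithmic in $H$ without knowing the geometry. In contrast, policy iteration and large-step policy mirror descent need $\Omega(H^{d/(d+2\alpha)})$ iterations on the same class.

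## 1 Introduction

Xu, Ji, Chen, Wang and Zhao (2023) analyze neural policy mirror descent (NPMD) on Markov decision processes (MDPs) whose states form a $d$-dimensional manifold and whose kernel is Lipschitz in total variation. Their complexity bound is a number of iterations multiplied by a cost per iteration. The geometry enters only the second factor. The first is $\tilde O(\kappa H)$, where $\kappa$ is a distribution mismatch coefficient, and it would be the same without any smoothness.

For general MDPs, policy mirror descent (PMD) cannot avoid the factor $H$ (Johnson et al., 2023). The obstruction is a long chain of states with very different transitions, along which information moves one step per iteration. Such a chain does not fit into a Lipschitz MDP, where only boundedly many transition distributions can be far apart. This suggests a question: *can the size of the manifold replace the horizon in the iteration complexity?*

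Discretization does not settle this. An $\epsilon$-accurate finite model requires kernel error of order $\epsilon/H^2$, and hence about $(H^2/\epsilon)^{d/\alpha}$ states. We show that the relevant quantity is instead the number $n$ of cells needed for the *constant* kernel error $1/4$.

| Algorithm | Iterations | Remark |
|---|---|---|
| NPMD (Xu et al., 2023) | $\tilde O(\kappa H)$ | allows sampled critics |
| Policy iteration, adaptive PMD (Johnson et al., 2023) | $\tilde O(H)$ | any MDP |
| Policy iteration, large-step PMD (Theorem 3) | $\Omega(H^{d/(d+2\alpha)})$ | bounded $n$ |
| Algorithm 1 (Theorem 1) | $O(n\log^2(nH/\epsilon))$ | cells known |
| Algorithm 2 (Theorem 2) | $O_n(\log^{n+2}(H/\epsilon))$ | cells unknown |

*Table 1: Iteration complexity on Lipschitz MDPs.*

Our contributions are the following.

1. We give an algorithm whose iteration count is nearly linear in $n$ and polylogarithmic in $H/\epsilon$. To our knowledge, it is the first horizon-free bound under Lipschitz continuity in total variation alone.
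2. We show that policy iteration becomes horizon-free if a few damped Bellman updates precede each greedy step. The proof uses a pointwise Harnack-type inequality for Bellman residuals that holds in every MDP.
3. We show that unmodified policy iteration needs a power of $H$, with an exponent that tends to one as $d$ grows.

### 1.1 Related Work

**Policy mirror descent and policy iteration.** Linear convergence of PMD is established by Lan (2023) and Xiao (2022), and Johnson et al. (2023) show that the rate $\gamma^k$ is optimal. Faster rates for policy iteration hold locally or under further regularity (Puterman and Brumelle, 1979; Santos and Rust, 2004). Lookahead of depth $m$ gives the rate $\gamma^{mk}$ (Efroni et al., 2018), which still amounts to $\tilde O(H)$ Bellman updates.

**Horizon-free planning.** Interior point methods depend logarithmically on $H$ but polynomially on the number of states (Ye, 2005). For Lipschitz transition densities, Chow and Tsitsiklis (1991) obtain a horizon-free contraction under a mixing condition. Aggregation (Bertsekas and Castañon, 1989) and deflation (Lee et al., 2025) remove the slow modes of a fixed policy. For control, Lee et al. remove only one mode, because the others change with the policy. Our setting allows several slow modes, all dependent on the policy.

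**Lower bounds.** The exponential examples of Friedmann (2009), Fearnley (2010) and Zhong and Ye (2026) use a growing number of well-separated transition distributions. We borrow Friedmann's idea of distracting the greedy step with short-lived improvements, and implement it with bounded $n$.

**Techniques.** Algorithm 1 combines barrier path following with conservative updates (Kakade and Langford, 2002). It turns a function of the occupancy measure into a bonus, as in Hazan et al. (2019). Lemma 1 is modeled on regeneration (Nummelin, 1978), although our cells are only pseudo-small in the sense of Roberts and Rosenthal (2001). Lemma 3 is a discrete, controlled analogue of Hamilton's (1993) gradient estimate for the heat equation.

### 1.2 Notation

For a finite signed measure $\omega$, we write $\omega(f)=\int f\,d\omega$, $\omega_\pm$ for its positive and negative parts, and $\|\omega\|$ for the mass of $\omega_++\omega_-$. If $\omega$ is a measure on state-action pairs, $\bar\omega$ is its state marginal. We set $d_{\rm TV}(p,q)=\|p-q\|/2$. The symbol $c_0$ denotes a sufficiently large absolute constant.

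### 1.3 Roadmap

Section 2 fixes the setting, Section 3 describes the algorithms, and Section 4 states the results. Section 5 discusses their limits. Proofs are in the appendices.

## 2 Background

### 2.1 Markov Decision Process

Let $\mathcal S$ be a Borel state space, $\mathcal A$ a finite action space and $\mathcal X=\mathcal S\times\mathcal A$. A pair $x\in\mathcal X$ has cost $c(x)\in[0,1]$ and next-state distribution $P_x$. A stationary policy $\pi$ has state kernel $P_\pi$ and value $V^\pi$. The Bellman operator is
$$TV(s)=\min_a\{c(s,a)+\gamma P_{s,a}(V)\},$$
and $T_\pi$ replaces the minimum by the average under $\pi$. Given an arbitrary initial distribution $\rho$ and $\epsilon\in(0,1]$, a policy is *$\epsilon$-optimal* if $\rho(V^\pi-V^\star)\le\epsilon$.

We count two operations. A *sweep* applies the kernel once, to a function or to a measure through $\omega P=\int P_x\,\omega(dx)$. An *evaluation* solves one linear equation in $I-\gamma P_\pi$ or its adjoint.

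### 2.2 Coarse Partitions

A *coarse partition* consists of measurable cells $\mathcal X_1,\dots,\mathcal X_n$ partitioning $\mathcal X$ and probability measures $p_1,\dots,p_n$ such that
$$d_{\rm TV}(P_x,p_i)\le 1/4\qquad\text{for all }x\in\mathcal X_i .$$
The kernel may have infinite rank, and the distributions in a cell need not share a common component.

Put $\rho_0=\rho+\sum_ip_i$. Let $\mu^\pi$ be the unnormalized discounted state-action occupancy of $\pi$ started from $\rho_0$. It has mass $(n+1)H$ and satisfies $\bar\mu^\pi=\rho_0+\gamma\mu^\pi P$. Define
$$J(\pi)=\mu^\pi(c),\qquad J^\star=\rho_0(V^\star),\qquad N_i(\mu)=1+\gamma\mu(\mathcal X_i).$$
Then $1\le N_i(\mu^\pi)\le(n+1)H$. Since $\rho\le\rho_0$, a policy with $J(\pi)-J^\star\le\epsilon$ is $\epsilon$-optimal.

Let $\operatorname{med}_i(f)=\min\{b:p_i(f\le b)\ge1/2\}$. For $x\in\mathcal X_i$, each of the events $\{f\le\operatorname{med}_i f\}$ and $\{f\ge\operatorname{med}_i f\}$ has $P_x$-probability at least $1/4$. Hence every occupancy $\mu$ and every $W\ge0$ satisfy
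$$\bar\mu(W)\ge\rho_0(W),\qquad \bar\mu(W)\ge\frac14\sum_iN_i(\mu)\operatorname{med}_i(W).\tag{1}$$

## 3 Policy Iteration with Short Detours

Our main algorithm keeps a policy $\pi$ and a barrier parameter $\tau$, and decreases the potential
$$\Phi_\tau(\mu)=\frac{\mu(c)-J^\star}{\tau}-\sum_i\log N_i(\mu).$$
Write $\mu=\mu^\pi$ and $N_i=N_i(\mu)$, and fix a depth $m$.

### 3.1 Critic Update

A vector $g\in\mathbb R^n$ of cell bonuses defines the cost $c_g=c-\gamma\sum_ig_i\mathbf 1_{\mathcal X_i}$. Let $V_g$ be the value of $\pi$ under this cost. It is affine in $g$, so $n+1$ evaluations determine it for all $g$. We restrict $g$ to the box
$$\mathcal B=\prod_i\Big[\frac{\tau}{2N_i},\frac{3\tau}{2N_i}\Big],$$
whose lowest corner is denoted by $\underline g$.

A *detour* is a rule that plays actions until a stopping time $\mathsf t\in\{0,\dots,m\}$ and then returns control to $\pi$. Starting it from $\bar\mu$, define
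$$\phi(f)=\mathbb E_{\bar\mu}\sum_{j<\mathsf t}\gamma^jf(s_j,a_j),\qquad \nu(f)=\mathbb E_{\bar\mu}\,\gamma^{\mathsf t}f(s_{\mathsf t}).$$
Let $\chi$ be the occupancy of $\pi$ started from the signed measure $\nu-\bar\mu$. Then
$$\bar\phi+\nu=\bar\mu+\gamma\phi P,\qquad \bar\chi=\nu-\bar\mu+\gamma\chi P.\tag{2}$$
The *gain* of the detour is the affine function
$$\ell(g)=-\phi(c_{\underline g})-\chi(c_g)=\bar\mu(V_g)-\phi(c_{\underline g})-\nu(V_g).$$
The largest gain $\psi(g)$ over all detours is convex in $g$. If $\underline T$ is the Bellman operator for $c_{\underline g}$, backward induction gives
$$\psi(g)=\bar\mu(V_g-U_m),\qquad U_0=V_g,\quad U_{j+1}=\min\{V_g,\underline TU_j\}.\tag{3}$$
Thus $O(m)$ sweeps yield $\psi(g)$, a maximizing detour and a subgradient.

### 3.2 Actor Update

Given a convex combination of detours, with averaged measures $\phi$ and $\chi$, set
$$z=\sum_i\frac{\gamma\,(\phi(\mathcal X_i)+|\chi(\mathcal X_i)|)}{N_i},\qquad \omega=\mu+\frac{\phi+\chi}{m+4z}.\tag{4}$$
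The next policy is the conditional law of the action given the state under $\omega_+$, chosen arbitrarily on null sets.

> **Algorithm 1.** Start from any $\pi$ and $\tau=H$. In each iteration:
> 1. Minimize $\psi$ over $\mathcal B$ by the center of gravity method, until either (a) a query has $\psi(g)\le\tau/8$, or (b) a convex combination of the detours found has gain at least $\tau/16$ throughout $\mathcal B$.
> 2. In case (a), output $\pi$ if $2n\tau\le\epsilon$, and otherwise halve $\tau$.
> 3. In case (b), update $\pi$ by (4).

### 3.3 A Variant for Unknown Geometry

> **Algorithm 2.** Start from any $\pi_0$. In iteration $k$:
> 1. Set $U_0=V^{\pi_k}$ and draw $t$ uniformly from $\{m^3,\dots,2m^3-1\}$.
> 2. Compute $U_{j+1}=(U_j+TU_j)/2$ for $j<t$.
> 3. Let $\pi_{k+1}$ be greedy for $U_t$.

## 4 Main Results

We keep only the assumptions of Xu et al. (2023) on the state space and the kernel. The upper bounds do not require a smooth cost.

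**Assumption 1.** $\mathcal S$ is a compact connected $d$-dimensional Riemannian manifold with geodesic distance $d_{\mathcal S}$. For some $\alpha\in(0,1]$ and all $s,s',a$,
$$d_{\rm TV}(P_{s,a},P_{s',a})\le L_P\,d_{\mathcal S}(s,s')^\alpha .$$

The Voronoi cells of a $(4L_P)^{-1/\alpha}$-net, taken separately for each action, form a coarse partition with
$$n\le C_{\mathcal S}\,|\mathcal A|\,(1+4L_P)^{d/\alpha}.\tag{5}$$
The constant $C_{\mathcal S}$ depends on the Riemannian metric and not on any ambient dimension.

### 4.1 Two Properties of Coarse Partitions

The first lemma says that short lookahead controls the improvement available to *any* policy. It uses medians because these, unlike means, transfer between distributions that are only $1/4$-close.

**Lemma 1.** Let $T'$ be the Bellman operator of a bounded cost $c'$, let $\beta\in(0,1]$, and let $B\ge0$. Suppose that bounded functions $U_0,\dots,U_m$ satisfy
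$$U_j\le U_0,\qquad U_{j+1}\le(1-\beta)U_j+\beta T'U_j,\qquad U_0-T'U_0\le B.$$
Then for every bounded $W\ge U_0-U_m$ and every policy $\pi$,
$$\rho_0(U_0)-\mu^\pi(c')\le\rho_0(W)+\sum_i\gamma\mu^\pi(\mathcal X_i)\operatorname{med}_i(W)+4(n+1)HB(1-\beta/4)^m .$$

The second says that $n$ constraints on cell masses enforce nonnegativity of an entire measure, up to an exponentially small error.

**Lemma 2.** Let $\mu=\mu^\pi$, and let $\chi$ be the occupancy of $\pi$ started from $\nu-\bar\mu$, where $\nu\ge0$. Suppose $z\ge0$ and $\gamma\chi(\mathcal X_i)\ge-zN_i(\mu)$ for all $i$. Then for every integer $j\ge0$,
$$\|(\chi+(z+j)\mu)_-\|\le2^{-j}\|\chi_-\| .$$

Both lemmas are proved in Appendix A. Lemma 1 certifies near-optimality in case (a) of Algorithm 1, and Lemma 2 permits a long step in case (b).

### 4.2 Iteration Complexity

**Theorem 1.** Given a coarse partition with $n$ cells, let $m=\lceil c_0\log(2nH/\epsilon)\rceil$. Algorithm 1 outputs an $\epsilon$-optimal policy after $O(nm^2)$ iterations, each using $O(nm^2)$ sweeps and at most $n+3$ evaluations. Under Assumption 1, $n$ can be taken as in (5).

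The proof is in Appendix B. For a fixed manifold, action space and smoothness, the number of iterations is $O(\log^2(2H/\epsilon))$.

**Remark 1.** The evaluations do not hide a factor $H$, by a standard splitting argument. Replacing each $P_x$ by its $p_i$ gives $\gamma P_\pi=L+R$, where $\operatorname{rank}L\le n$ and $\|R\|_{\infty\to\infty}\le1/2$. With $G=\sum_{j<l}R^j$ and $2^l\ge2H$, the operator
$$(I-GL)^{-1}G=(I-\gamma P_\pi+R^lL)^{-1}(I-R^l)$$
is within $2^{1-l}H^2$ of $(I-\gamma P_\pi)^{-1}$. Applying it takes $O(nl)$ sweeps and one $n\times n$ linear system.

### 4.3 Adaptation to Unknown Geometry

In Algorithm 2, damping prevents the Bellman residual from dropping abruptly at any state.

**Lemma 3.** In any MDP, let $U_0=V^\pi$, $U_{j+1}=(U_j+TU_j)/2$ and $\delta_j=U_j-TU_j$. Then $0\le\delta_j\le H$, and for every $\xi\in(0,1]$ we have pointwise
$$\delta_{j+1}+H\xi\ge\Big(1-\sqrt{\tfrac{2\log(e/\xi)}{j+1}}\Big)(\delta_j+H\xi).$$

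**Theorem 2.** Suppose a coarse partition with $n$ cells exists, and let $m\ge c_0(n+\log(H/\epsilon))$. The values $V^{\pi_k}$ in Algorithm 2 are nonincreasing. The expected number of iterations until $\pi_k$ is $\epsilon$-optimal is at most $m^2(c_0\log(2nH))^n$.

The proofs are in Appendix C. Each iteration uses one evaluation and at most $2m^3$ sweeps.

### 4.4 Lower Bound for Greedy Updates

**Theorem 3.** For every $\mathcal S$ and $\alpha$ as in Assumption 1, there are constants $L,c_1,H_0>0$ with the following property. For each $H\ge H_0$ there is an MDP on $\mathcal S$ with three actions, $L_P\le L$, a $(1,\alpha)$-Lipschitz cost and a fully supported $\rho$, on which policy iteration from the uniform policy satisfies
$$\rho(V^{\pi_k}-V^\star)\ge c_1\qquad\text{for all }k\le c_1H^{d/(d+2\alpha)}.$$
The same holds for PMD, $\pi_{k+1}\propto\pi_k\exp(-\eta_kQ^{\pi_k})$, whenever $\eta_0$ and all ratios $\eta_{k+1}/\eta_k$ exceed a threshold depending on the MDP.

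The proof is in Appendix D. Since $n$ is bounded on these examples, Theorems 1 and 2 give an exponential separation from policy iteration.

## 5 Conclusion and Discussion

On a Lipschitz MDP, a covering number at constant resolution can replace the horizon in the iteration complexity, but the greedy update does not achieve this. We close with three limitations.

**Exact evaluation.** Our results count iterations with access to the kernel. They do not improve the sample complexity of NPMD, and we have not analyzed neural implementations.

**Other step sizes.** Theorem 3 covers large steps. The steps of Xu et al. (2023) sum to $O(1)$ over the first $H$ iterations, so they need $\Omega(H)$ iterations even for two actions with constant costs $0$ and $1$. We do not know whether an intermediate PMD schedule is horizon-free.

**Tightness.** We do not claim that the exponent in Theorem 3, or the dependence on $n$ in Theorems 1 and 2, is optimal.

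## Appendix A. Proofs in Section 4.1

### A.1 Proof of Lemma 1

Let $R=(1-\beta)I+\beta\gamma P_\pi$ and $u=\beta(U_0-T'_\pi U_0)\le\beta B$. The left side of the claim equals $\rho_0((I-R)^{-1}u)$.

Split $R=R'+R''$ into nonnegative kernels, where
$$R''f(s)=\beta\gamma\sum_a\pi(a|s)\,P_{s,a}\big(f\,\mathbf 1\{W\le\operatorname{med}_{i(s,a)}W\}\big)$$
and $i(s,a)$ is the cell of $(s,a)$. The median property gives $R'\mathbf 1\le1-\beta/4$.

The functions $W_j=U_0-U_j$ are nonnegative and satisfy $W_{j+1}\ge u+RW_j\ge u+R'W_j$. Hence $\sum_{j<m}(R')^ju\le W$. Bounding the tail of the series gives
$$h:=(I-R')^{-1}u\le W+\zeta,\qquad \zeta=4B(1-\beta/4)^m .$$
Since $(I-R)h=u-R''h$, we have
$$(I-R)^{-1}u=h+\beta^{-1}(I-\gamma P_\pi)^{-1}R''h .$$
By the definition of $R''$,
$$R''h(s)\le\beta\gamma\sum_a\pi(a|s)\big(\operatorname{med}_{i(s,a)}W+\zeta\big).$$
Integrate against $\rho_0$. The total coefficient of $\zeta$ is $(n+1)(1+\gamma H)=(n+1)H$. ∎

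### A.2 Proof of Lemma 2

Let $\omega^\lambda=\chi+\lambda\mu$ for $\lambda\ge z$. From $\bar\chi+\bar\mu\ge\gamma\chi P$ and $\bar\mu=\rho_0+\gamma\mu P$, we get
$$\bar\omega^{\lambda+1}\ge\gamma\omega^\lambda P+\lambda\rho_0\ge\sum_i\big[\gamma(\omega^\lambda|_{\mathcal X_i})P+\lambda p_i\big].$$
The $i$-th bracket has the form $a_iq_i-b_iq_i'$, where
$$a_i=\gamma\omega^\lambda_+(\mathcal X_i)+\lambda,\qquad b_i=\gamma\omega^\lambda_-(\mathcal X_i),$$
and $q_i,q_i'$ are probability measures within distance $1/4$ of $p_i$.

By assumption, $a_i-b_i=\gamma\chi(\mathcal X_i)+\lambda N_i\ge0$. The bracket therefore dominates $b_i(q_i-q_i')$, whose negative part has mass at most $b_i/2$.

Both $\chi$ and $\mu$ choose actions according to $\pi$, so the negative parts of $\omega^{\lambda+1}$ and of its state marginal have equal mass. Thus $\|\omega^{\lambda+1}_-\|\le\|\omega^\lambda_-\|/2$. Iterating from $\|\omega^z_-\|\le\|\chi_-\|$ proves the lemma. ∎

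## Appendix B. Proof of Theorem 1

Throughout the run, $\epsilon/(4n)\le\tau\le H$. For $g\in\mathcal B$ we have $|c_g|\le3H$ and $|V_g|\le3H^2$. Each of $\|\phi\|$, $\|\chi_+\|$ and $\|\chi_-\|$ is at most $(n+1)H^2$. Consequently every gain satisfies $|\ell|\le M:=9(n+1)H^3$ on $\mathcal B$.

**Step 1: The inner loop makes $O(nm)$ queries.** We use the following guarantee (Bubeck, 2015, Theorem 2.1). For a continuous convex function from a convex body in $\mathbb R^n$ to $[-M,M]$, the best of $t$ queries of the center of gravity method is within $2M(1-1/e)^{t/n}$ of the minimum.

Choose $t=O(nm)$ so that this error is at most $\tau/16$, and suppose that case (a) has not occurred. Let $\ell_1,\dots,\ell_t$ be the gains found. The function $\max_j\ell_j$ has the same values and the same chosen subgradients as $\psi$ at all queries, so the guarantee applies to it too. Its minimum is therefore at least $\tau/8-\tau/16$. The minimax theorem yields case (b), with weights found by a linear program.

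Each query costs $O(m)$ sweeps. Besides the $n+1$ evaluations for $V_g$, an iteration needs one for $\mu$ and one for the final $\chi$.

**Step 2: In case (a), $J(\pi)-J^\star\le2n\tau$.** Let $W=V_g-U_m\ge0$, as in (3). Since $\bar\mu(W)\le\tau/8$, (1) gives
$$\rho_0(W)\le\tau/8,\qquad \operatorname{med}_i(W)\le\frac{\tau}{2N_i}=\underline g_i .$$
Apply Lemma 1 to an optimal policy, with $c'=c_{\underline g}$, $\beta=1$ and $B=9H^2$. The bonus on the left side absorbs the median terms on the right, so
$$\rho_0(V_g)-J^\star\le\tau/8+36(n+1)H^3(3/4)^m\le\tau/4$$
by the choice of $m$. Finally, $\rho_0(V_g)=\mu(c_g)\ge J(\pi)-3n\tau/2$, which proves the claim. In particular, the output is $\epsilon$-optimal.

**Step 3: In case (b), $\Phi_\tau(\omega)\le\Phi_\tau(\mu)-1/(16m)$.** Put $\Delta=\phi+\chi$, $x_i=\gamma\Delta(\mathcal X_i)/N_i$ and $\theta=1/(m+4z)$. Minimizing the gain over the box, one coordinate at a time, gives
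$$\frac\tau{16}\le\min_{\mathcal B}\ell=-\Delta(c)+\tau\sum_ix_i-\frac{\tau z}2 .$$
We have $\theta\sum_i|x_i|\le\theta z\le1/4$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/4$,
$$\Phi_\tau(\omega)-\Phi_\tau(\mu)\le-\theta\Big(\frac1{16}+\frac z2\Big)+\theta^2z^2\le-\frac{1+4z}{16(m+4z)}\le-\frac1{16m}.$$

**Step 4: The new policy $\pi'$ nearly realizes $\omega$.** Since $\omega\ge\theta(\chi+(z+m)\mu)$, Lemma 2 gives $\|\omega_-\|\le2^{-m}(n+1)H^2$.

By (2), $\bar\omega=\rho_0+\gamma\omega P$. It follows that $\omega_+$ is the occupancy of $\pi'$ started from $\rho_0+\overline{\omega_-}-\gamma\omega_-P$. Hence
$$\|\mu^{\pi'}-\omega\|\le\big(H(1+\gamma)+1\big)\|\omega_-\|\le2^{1-m}(n+1)H^3 .$$
Both $N_i(\omega)$ and $N_i(\mu^{\pi'})$ are at least $3/4$, so
$$|\Phi_\tau(\mu^{\pi'})-\Phi_\tau(\omega)|\le\Big(\frac1\tau+\frac43\Big)\|\mu^{\pi'}-\omega\|\le\frac1{32m}$$
by the choice of $m$. Each policy update therefore lowers the potential by at least $1/(32m)$.

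**Step 5: Counting.** The potential starts at no more than $n+1$ and is never below $-n\log((n+1)H)$. There are at most $\log_2(4nH/\epsilon)=O(m)$ halvings of $\tau$. By Step 2, each raises the potential by at most $2n$. The number of policy updates is thus $O(nm^2)$. ∎

## Appendix C. Proofs in Section 4.3

### C.1 Proof of Lemma 3

Let $\sigma_j$ be greedy for $U_j$, and put $R_j=(I+\gamma P_{\sigma_j})/2$ and $x_j=\delta_j/H$. Since $\delta_{j+1}=\delta_j/2+TU_j-TU_{j+1}$, greediness gives
$$R_jx_j\le x_{j+1}\le R_{j+1}x_j .\tag{6}$$
As $0\le x_0\le1$, all $x_j$ take values in $[0,1]$. With the convention $0/0=0$, define
$$F_j=\frac{(x_j-x_{j+1})_+^2}{x_j}=\max_{0\le\theta\le1}\big[(2\theta-\theta^2)x_j-2\theta x_{j+1}\big].$$
By (6), $x_{j+1}\le R_{j+1}x_j$ and $x_{j+2}\ge R_{j+1}x_{j+1}$. The variational formula then yields $F_{j+1}\le R_{j+1}F_j$.

Let $\mathcal E(x)=x\log(e/x)$, which is increasing and concave on $[0,1]$ with $\mathcal E(0)=0$. We claim that
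$$\mathcal E(x_{j+1})\ge R_j\mathcal E(x_j)+F_j/2 .\tag{7}$$
Fix a state and write $a=x_j$ and $b=\gamma P_{\sigma_j}x_j$ there. Then $x_{j+1}\ge(a+b)/2$, and Jensen's inequality gives $R_j\mathcal E(x_j)\le(\mathcal E(a)+\mathcal E(b))/2$.

If $b\ge a$, then $F_j=0$ and concavity proves (7). If $b<a$, then $\mathcal E''\le-1/a$ on $(b,a)$. The concavity gap at the midpoint is then at least $(a-b)^2/(8a)\ge F_j/2$, which again proves (7).

Induction now gives $\mathcal E(x_{j+1})\ge(j+1)F_j/2$. Wherever $x_{j+1}<x_j$, we have $\mathcal E(x_{j+1})\le\mathcal E(x_j)$, and so
$$x_j-x_{j+1}\le x_j\sqrt{\frac{2\log(e/x_j)}{j+1}}\le(x_j+\xi)\sqrt{\frac{2\log(e/\xi)}{j+1}} .$$
The last step uses that $x\sqrt{\log(e/x)}$ is increasing on $[0,1]$. ∎

### C.2 Proof of Theorem 2

Set $\xi=4e^{-m/8}$, $\tilde\delta_j=\delta_j+H\xi$ and $\epsilon_0=(n+1)H^2\xi$. Lemma 3 gives
$$\tilde\delta_{j+1}\ge e^{-1/m}\tilde\delta_j\qquad\text{for }j\ge m^3.\tag{8}$$
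Let $M_0(f)=\rho_0(f)$, $M_i=\operatorname{med}_i$ for $i\ge1$, and $N_0=1$. Each $M_i$ is monotone and positively homogeneous.

Write $J_k=J(\pi_k)$ and $w_k=J_k-J_{k+1}$. Because $U_t-V^{\pi_{k+1}}=(I-\gamma P_{\pi_{k+1}})^{-1}\delta_t\ge0$, we have $V^{\pi_{k+1}}\le U_t\le V^{\pi_k}$.

**Step 1: Good iterations.** Let $\Psi_j=\sum_{i=0}^n(\log M_i(\tilde\delta_j)+j/m)$. By (8), each summand is nondecreasing for $j\ge m^3$. Each logarithm ranges over an interval of length at most $\log(2/\xi)\le m/8$. Telescoping gives
$$\mathbb E[\Psi_{t+m}-\Psi_t]\le m^{-2}(n+1)(m/8+m^2)\le2(n+1).$$
By Markov's inequality, with conditional probability at least $1/2$ the iteration is *good*, meaning that
$$M_i(\tilde\delta_{t+m})\le e^{4(n+1)}M_i(\tilde\delta_t)\qquad\text{for all }i.$$

**Step 2: Comparison with another policy.** By (8), $U_t-U_{t+m}=\frac12\sum_{j<m}\delta_{t+j}\le2m\tilde\delta_{t+m}$. Apply Lemma 1 to $U_t,\dots,U_{t+m}$ with $\beta=1/2$ and $B=H$. For every $\pi$,
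$$J_{k+1}-J(\pi)\le2m\sum_{i=0}^nN_i(\mu^\pi)M_i(\tilde\delta_{t+m})+\epsilon_0 .$$
On the other hand, $\bar\mu^{\pi_{k+1}}(\delta_t)\le w_k$, so (1) gives
$$\sum_{i=0}^nN_i(\mu^{\pi_{k+1}})M_i(\tilde\delta_t)\le5(w_k+\epsilon_0).$$
Put $\Gamma=11me^{4(n+1)}$. In a good iteration, any $\pi$ with $N_i(\mu^\pi)\le qN_i(\mu^{\pi_{k+1}})$ for all $i$ therefore satisfies
$$J_{k+1}-J(\pi)\le\Gamma q\,(w_k+\epsilon_0).\tag{9}$$

**Step 3: Counting.** If a good iteration has $w_k\le\epsilon_0$, apply (9) to an optimal policy with $q=(n+1)H$. By the choice of $m$, this gives $J_{k+1}-J^\star\le2\Gamma(n+1)H\epsilon_0\le\epsilon$.

Classify the other good iterations by $\lfloor\log_2w_k\rfloor$ and by $\lfloor\log_2N_i(\mu^{\pi_{k+1}})\rfloor$ for $i=1,\dots,n$. There are at most $m(1+\log_2((n+1)H))^n$ classes. If $k_1<\dots<k_r$ belong to one class, apply (9) at $k_1$ with $\pi=\pi_{k_r+1}$ and $q=2$:
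$$(r-1)w_{k_1}/2\le J_{k_1+1}-J_{k_r+1}\le4\Gamma w_{k_1}.$$
Each class thus has at most $8\Gamma+1$ members. This bounds the number of good iterations before $\epsilon$-optimality. By Step 1, the expected wait for each is at most two iterations. ∎

## Appendix D. Proof of Theorem 3

We first construct a finite MDP in which rewards are maximized. Two groups of states take turns having the higher value, and this alternation hides all but one of the lasting improvements.

**Step 1: Construction.** Let $H\ge4$, let $K\ge8$ be even, and let $p\le1/2$. Set
$$\lambda=2\gamma-1,\qquad \sigma=\frac1{2K},\qquad r=\frac{K(1-\lambda)}\lambda\le\frac{4K}H,$$
and assume $r<p^2$. The states are $e_j,f_j,b_j$ for $1\le j\le K$, together with an absorbing sink of reward zero. Given a value function $V$, define
$$Y_q=\frac{2\lambda}K\sum_{j\equiv q\ (\mathrm{mod}\ 2)}V(e_j),\qquad q\in\{0,1\}.$$
At index $j$, write $q=j\bmod2$, $Y=Y_q$ and $Y'=Y_{1-q}$.

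We specify each action by its $Q$-value as an affine function of $V$. The constant term is the reward. The coefficient of $V(s')$ is $\gamma$ times the probability of moving to $s'$, and the remaining probability goes to the sink.

| State | Action 0 | Action 1 |
|---|---|---|
| $e_j$ | $Y-qr/K$ | $(1-p)Y+pV(f_j)+r-qr/K$ |
| $f_j$ | $Y-2p+2p\sigma(j-2-Y)$ | $(1-p)Y+pV(b_j)$ |
| $b_j$ | $Y'-1+\sigma(j-2-Y')$ | $Y$ |

The coefficients are nonnegative and sum to at most $p+(1-p)\lambda\le\gamma$, so this is a valid MDP. Its rewards lie in $[-2,2]$.

**Step 2: The iterates.** For $0\le k\le K$, write $i=j-k$. Let $\pi_k$ play action 0

- at $e_j$ exactly when $i\ge1$,
- at $f_j$ exactly when $i\in\{3,5,\dots\}$,
- at $b_j$ exactly when $i\in\{2,4,\dots\}$.

Under $\pi_k$ we have $V(e_j)=Y+r\mathbf 1\{j\le k\}-qr/K$. Averaging over each parity gives $Y_q=2\,\#\{j\le k:j\equiv q\}-q$. Thus $(Y,Y')=(k,k-1)$ for even $i$, and $(Y,Y')=(k-1,k)$ for odd $i$.

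Let $A=Q^{\pi_k}(\cdot,0)-Q^{\pi_k}(\cdot,1)$. Substitution gives the following.

- At $b_j$, $A=\sigma(i-2)$ for odd $i$, and $A=-2+\sigma(i-1)<-1$ for even $i$.
- At $f_j$, $A=p\sigma(i-3)$ for $i\in\{2,4,\dots\}$, and $A\le-p$ otherwise.
- At $e_j$, $A=p(Y-V(f_j))-r$. This equals $-r$ for $i\le1$. For $i\ge2$ we have $V(f_j)\le Y-p$, so $A\ge p^2-r>0$.

Hence $\pi_{k+1}$ is the unique greedy policy outside the sink. The mean of $V^{\pi_k}$ over the states $e_j$ is $(2k-1)/(2\lambda)$. For $k\le K/2$, it is at least $K/2$ below the corresponding mean for $\pi_K$.

**Step 3: Uniform initialization.** Let $Q,V$ be the values of $\pi_0$, for which $|A|\le2$. At every state, including the sink, add a copy of action 0 whose reward is lowered by
$$6+2Q(s,0)+Q(s,1)-3V(s)\in[2,10].$$
The new action is never greedy. The Bellman equation shows that the uniform policy has value $V-2H$, so its greedy policy is $\pi_1$. All rewards $\operatorname{rew}(x,a)$ now lie in $[-12,2]$.

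**Step 4: Embedding in the manifold.** Group the states into seven types: six according to letter and parity, and the sink. Under any action, two states of one type have transition distributions within distance $p/\gamma\le2p$. Fix one such distribution $\bar P_{\mathsf T,a}$ for each type $\mathsf T$.

Choose seven disjoint balls $B(y_{\mathsf T},2r_0)\subset\mathcal S$ with $r_0\le1$. Place the states of type $\mathsf T$ at $2h$-separated points of $B(y_{\mathsf T},r_0/2)$. This is possible with $h=c_{\mathcal S}K^{-1/d}\le r_0/2$ for a constant $c_{\mathcal S}>0$. Take $p=h^\alpha/2$. For types $\mathsf T$ and embedded states $x$, define
$$u_{\mathsf T}(s)=\min\{1,(2-d_{\mathcal S}(s,y_{\mathsf T})/r_0)_+\},\qquad v_x(s)=(1-d_{\mathcal S}(s,x)/h)_+ .$$
With $P_\circ$ the point mass at the sink, set
$$P_{s,a}=P_\circ+\sum_{\mathsf T}u_{\mathsf T}(s)(\bar P_{\mathsf T,a}-P_\circ)+\sum_xv_x(s)(P_{x,a}-\bar P_{\mathsf T(x),a}),$$
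$$c(s,a)=\frac12-\frac p{12}\sum_xv_x(s)\operatorname{rew}(x,a).$$

Each $P_{s,a}$ is a convex combination of probability measures, and $c$ takes values in $[0,1]$. Between two points, at most two terms of each sum change. Hence $L_P\le2r_0^{-\alpha}+2$, and $c$ is $(1,\alpha)$-Lipschitz.

All transitions land in the embedded finite set, so policy iteration on that set is exactly as in Steps 2 and 3. The condition $r<p^2$ holds for an even $K$ of order $H^{d/(d+2\alpha)}$.

Let $\rho$ be the equal mixture of the normalized volume and the uniform distribution on the states $e_j$. For $k\le K/2$, the optimality gap is at least $pK/48$. This is bounded below by a positive constant because $\alpha\le d$.

**Step 5: PMD.** The PMD iterates satisfy
$$\pi_{k+1}\propto\exp\Big(-\eta_k\Big[Q^{\pi_k}+\sum_{j<k}\frac{\eta_j}{\eta_k}Q^{\pi_j}\Big]\Big).$$
On the finite set all greedy comparisons are strict, except between two identical actions at the sink. By induction on $k\le K$, these iterates converge there to those of policy iteration as $\eta_0$ and the step ratios tend to infinity, up to the immaterial choice at the sink. Decreasing $c_1$ completes the proof. ∎

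## References

- Bertsekas and Castañon (1989). Adaptive aggregation methods for infinite horizon dynamic programming. *IEEE TAC*.
- Bubeck (2015). Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.*
- Chow and Tsitsiklis (1991). An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE TAC*.
- Efroni, Dalal, Scherrer and Mannor (2018). Beyond the one-step greedy approach in reinforcement learning. *ICML*.
- Fearnley (2010). Exponential lower bounds for policy iteration. *ICALP*.
- Friedmann (2009). An exponential lower bound for the parity game strategy improvement algorithm as we know it. *LICS*.
- Hamilton (1993). A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.*
- Hazan, Kakade, Singh and Van Soest (2019). Provably efficient maximum entropy exploration. *ICML*.
- Johnson, Pike-Burke and Rebeschini (2023). Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. arXiv:2302.11381.
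- Kakade and Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Lan (2023). Policy mirror descent for reinforcement learning. *Math. Program.*
- Lee, Rakhsha, Ryu and Farahmand (2025). Deflated dynamics value iteration. *TMLR*.
- Nummelin (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*.
- Puterman and Brumelle (1979). On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.*
- Roberts and Rosenthal (2001). Small and pseudo-small sets for Markov chains. *Stochastic Models*.
- Santos and Rust (2004). Convergence properties of policy iteration. *SIAM J. Control Optim.*
- Xiao (2022). On the convergence rates of policy gradient methods. *JMLR*.
- Xu, Ji, Chen, Wang and Zhao (2023). Sample complexity of neural policy mirror descent for policy optimization on low-dimensional manifolds. arXiv:2309.13915.
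- Ye (2005). A new complexity result on solving the Markov decision problem. *Math. Oper. Res.*
- Zhong and Ye (2026). Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147.
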